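\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Two hidden layers suffice for optimal approximation\\ of smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU network of fixed depth and width $N$ cannot approximate all $s$-smooth
functions of $d$ variables to an order better than $(N^2\log N)^{-s/d}$. This
order is known to be attained when the depth is a sufficiently large constant.
We show that two hidden layers are enough, and one is not. More precisely, for
every $d\geq3$ and $s>0$, the worst-case uniform error of ReLU networks with two
hidden layers has the exact order $(N^2\log N)^{-s/d}+N^{-4}$. For $d=2$ we
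determine it up to a logarithmic factor. For Heaviside networks the exact order
is $(N^2\log N)^{-s/d}+N^{-\min\{s,1\}}$, for every $d\geq2$. In our
construction the second layer localizes to a periodic family of small cubes,
and the first layer reduces the dimension on that family by discrete
tomography. As an application, least squares over ReLU networks with two hidden
layers attains the learning rate $m^{-2s/(2s+d)}$, with no logarithmic factor,
on an unknown manifold of dimension $d\geq3$ whenever $s<2d$.
\end{abstract}

\section{Introduction}

A basic task in the theory of deep learning is to find out how many hidden
layers are needed for the advantage of depth to appear. For uniform
approximation of functions of smoothness $s$ on $[0,1]^d$, the size of this
advantage is well understood. A counting argument \cite{BMM,Yarotsky} shows that
ReLU networks with one hidden layer of $N$ neurons, or shallow nets, cannot do
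better than the order $(N\log N)^{-s/d}$. It also shows that networks of width
$N$ and any fixed depth cannot do better than
\begin{equation}\label{benchmark}
 (N^2\log N)^{-s/d}.
\end{equation}
Shen, Yang and Zhang \cite{SYZ22} attained (\ref{benchmark}) for $s\leq1$ with
some thirty or more layers. Nagler \cite{Nagler} recently attained it for all
$s>0$, with the depth specified up to a constant factor.

The least depth that gives (\ref{benchmark}) has, to our knowledge, remained
unknown. The first candidate is two hidden layers, since such a net already has
about $N^2$ weights. In \cite{SYZ19}, the order $N^{-2s/d}$ was obtained for
$s\leq1$, outside a set of small measure, with two hidden layers if $d=1$ but
with three if $d>1$. There is a reason for the extra layer. One layer is used to
find the grid cell that contains the input, and two more are used to read a
table of $N^2$ entries, by row and by column. To save a layer, the first layer
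would have to recognize the row directly. In high dimension a row is a condition
on several coordinates at once, and shallow nets cannot localize in several
coordinates \cite{CLM}.

We get around this obstacle with an idea from the work of Chui, Lin and Zhou
\cite{CLZ} on localized learning on manifolds. They reduce the dimension by a
shallow net that is meaningful on one cube only. Its values elsewhere do no
harm, because they are suppressed by a localizer, obtained by thresholding a sum
of univariate functions. Such a localizer works just as well for any product
set. We apply it to a \emph{comb}, that is, a periodic family of small and widely
spaced cubes. On a comb with $N$ teeth, arbitrary data can be written
\emph{exactly} as a sum of ridge functions with $\mathcal O(N)$ knots in total,
and the same knots serve all translates of the comb. A table is thus read by
the first layer alone, and the second layer remains free for other work. We
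deduce that two hidden layers attain (\ref{benchmark}) for all $d\geq3$ and
$s<2d$, and that their exact order is $N^{-4}$ for $s\geq2d$. The same
construction gives the exact order for Heaviside nets of every fixed depth at
least two, which closes a gap left in \cite{Kong}.

Section \ref{Sec.Construction} contains the construction, and Section
\ref{Sec.Rates} states the approximation and learning rates. In Section
\ref{Sec.Related} we compare them with earlier work and say what is left open.
The remaining proofs are in Section \ref{Sec.Proofs}.

\section{Construction of Nets with Two Hidden Layers}\label{Sec.Construction}

Let $\sigma_0$ be the indicator function of $[0,\infty)$, and let
$\sigma_1(t)=\max\{t,0\}$. Fix $\nu\in\{0,1\}$. A \emph{first layer} of width
$N_1$ is the linear span of the constant $1$ and at most $N_1$ functions
$\sigma_\nu(w\cdot x+\beta)$. A \emph{net of widths} $(N_1,N_2)$ is a function
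$$
 \alpha_0+\sum_{j=1}^{N_2}\alpha_j\sigma_\nu(g_j(x)),
$$
where all the $g_j$ lie in one first layer of width $N_1$. The weights are
arbitrary real numbers. We write $\mathcal N_\nu(N)$ for the set of nets of
widths $(N,N)$. Widths add when nets are added, and they are unchanged by an
affine change of the input.

A \emph{spline} is a right-continuous step function if $\nu=0$, and a continuous
piecewise linear function if $\nu=1$. Fix $w$, and let $g$ range over the
splines with knots in a given set of $p$ points. On any bounded set, all the
functions $g(w\cdot x)$ then lie in one first layer of width $p+1$.

Throughout, $d\geq2$ and $[K]=\{0,\dots,K-1\}$. The constants in $\lesssim$,
$\asymp$ and $\mathcal O$ depend only on $d$, $s$, the domain, and fixed
auxiliary functions.

\subsection{Localization on product sets}

We work with a variable $y\in[0,K]^d$ and the disjoint cubes
$$
 A_k=k+[0,1/2)^d,\qquad k\in[K]^d.
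$$
Let $I\subseteq[K]$. If $\nu=0$, let $\lambda_I$ be the indicator function of
the complement of $I+[0,1/2)$, and put $A_k^\circ=A_k$. If $\nu=1$, fix
$0<\varepsilon<1/4$. Let $\lambda_I$ be $0$ on
$I+[\varepsilon,1/2-\varepsilon]$, $1$ outside $I+(0,1/2)$, and linear in
between, and put $A_k^\circ=k+[\varepsilon,1/2-\varepsilon]^d$. We call
$A_k^\circ$ the \emph{core} of $A_k$, and $A_k\setminus A_k^\circ$ its
\emph{collar}.

For a product set $P=I_1\times\dots\times I_d$, define the \emph{localizer}
$\lambda_P(y)=\sum_{i=1}^d\lambda_{I_i}(y_i)$. It is non-negative, and
\begin{equation}\label{localizer}
 \lambda_P=0\quad\mbox{on }\bigcup_{k\in P}A_k^\circ,\qquad
 \lambda_P\geq1\quad\mbox{outside }\bigcup_{k\in P}A_k .
\end{equation}
All the localizers lie in one first layer of width $\mathcal O(K)$. When $\nu=0$
and $P$ is a single point, $\sigma_0(1/2-\lambda_P)$ is the cube indicator used
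in \cite{CLM,CLZ}, apart from its boundary values.

\subsection{Dimension reduction on a comb}

Put $\kappa=1-2^{1-d}\in[1/2,1)$. We first decompose functions on a grid into
ridge functions. It is essential that the directions are short, and that the
total number of ridge values exceeds $n^d$ by a constant factor only.

\begin{proposition}\label{Prop.ridge}
For each $n\geq1$ there is a finite set $\mathcal D$ of vectors $a\in\Z^d$, with
positive entries and $a_1=1$, such that
$$
 \max_{a\in\mathcal D}\|a\|_1\lesssim n^\kappa,\qquad
 \sum_{a\in\mathcal D}\|a\|_1\lesssim n^{d-1},
$$
and every function $t:[n]^d\to\R$ has the form
$t(z)=\sum_{a\in\mathcal D}t_a(a\cdot z)$.
\end{proposition}

{\bf Proof.} We begin with a case of Katz's criterion \cite{Katz,HT}. If
$q(q+1)/2\geq p$, then every function of $(i,j)\in[p]\times[n]$ is a sum of
functions of $i+j,\ i+2j,\ \dots,\ i+qj$. Indeed, let $(\gamma_{ij})$ be
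orthogonal to all such sums, and put $\Pi(X,Y)=\sum\gamma_{ij}X^iY^j$. Then
$\Pi(X,X^e)=0$ for $1\leq e\leq q$, so $\prod_{e=1}^q(Y-X^e)$ divides $\Pi$.
This product has degree at least $p$ in $X$. Hence $\Pi=0$.

Now set $\mathcal D_1=\{1\}$ and $B_1=1$, and define
$$
 q_i=\big\lceil\sqrt{2B_in}\,\big\rceil,\qquad
 \mathcal D_{i+1}=\mathcal D_i\times\{1,\dots,q_i\},\qquad B_{i+1}=B_i+q_i .
$$
For $a\in\mathcal D_i$ we have $\|a\|_1\leq B_i$, so $a\cdot z\in[B_in]$ when
$z\in[n]^i$. Suppose that $\mathcal D_i$ represents all functions on $[n]^i$.
A function on $[n]^{i+1}$ can then be written as
$t(z,j)=\sum_{a\in\mathcal D_i}t_a(a\cdot z,j)$. Applying the criterion to each
$t_a$, with $p=B_in$, shows that $\mathcal D_{i+1}$ represents $t$.

If $B_i\lesssim n$, then $q_i\leq B_{i+1}\lesssim\sqrt{B_in}$. By induction,
$B_i\lesssim n^{1-2^{1-i}}$ and
$$
 |\mathcal D_{i+1}|B_{i+1}=|\mathcal D_i|\,q_iB_{i+1}\lesssim n\,|\mathcal D_i|B_i .
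$$
So $\mathcal D=\mathcal D_d$ has the required properties. $\Box$

\medskip
Call a pair $(n,b)$ of positive integers \emph{admissible} if $b$ is a power of
two and $b\geq C_0n^\kappa$, where $C_0=C_0(d)$ is a sufficiently large
constant. In particular, $n\leq b^2$. From now on $K=nb$. A \emph{comb} is a
family of boxes $B+bz$, $z\in[n]^d$, called its \emph{teeth}.

\begin{proposition}\label{Prop.table}
Let $(n,b)$ be admissible. There is a first layer $V$ of width
$\mathcal O(n^d)$ with the following property. Let $B\subseteq[0,b]^d$ be any
box whose first side is at most $b/8$ and whose other sides are at most $1$, and
let $t:[n]^d\to\R$ be arbitrary. Then some $g\in V$ satisfies
$$
 g(y)=t(z)\qquad\mbox{for all } y\in B+bz,\ z\in[n]^d .
$$
\end{proposition}

{\bf Proof.} For each $a\in\mathcal D$, include in $V$ all splines of $a\cdot y$
with knots in $\frac b4\Z$. As $0\leq a\cdot y\leq\|a\|_1nb$, the total width is
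$\lesssim n\sum_a\|a\|_1\lesssim n^d$.

By the choice of $C_0$, the interval $a\cdot B$ has length at most
$b/8+\|a\|_1\leq b/4$. It therefore lies in a half-open interval $I_a$ of length
$b/2$ whose endpoints are knots. The intervals $I_a+bj$, $j\in\Z$, have disjoint
closures. So there is a spline $g_a$ that equals $t_a(j)$ on $I_a+bj$ for all
relevant $j$, where $t_a$ comes from Proposition \ref{Prop.ridge}. For
$y\in B+bz$ we have $a\cdot y\in I_a+b\,(a\cdot z)$. Thus
$\sum_ag_a(a\cdot y)=\sum_at_a(a\cdot z)=t(z)$. $\Box$

\subsection{Selection of cubes}

About $b^d$ combs cover all the cubes, so any set of cubes can be selected by
$\mathcal O(b^d)$ neurons in the second layer. To save a factor $\log b$, we let
a table entry specify the \emph{position} of a prescribed word of about $\log b$
bits.

\begin{proposition}\label{Prop.select}
Let $(n,b)$ be admissible. There is a first layer $V'$ of width
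$\mathcal O(n^d+K)$, containing all the localizers, such that every
$S\subseteq[K]^d$ is a disjoint union of at most $16b^d/\log_2b$ sets of the
form
\begin{equation}\label{test}
 \{k\in P:\ u=0\mbox{ on }A_k\}.
\end{equation}
In each of them $P$ is a product set, and $u\in V'$ equals an integer constant
on every $A_k$ with $k\in P$.
\end{proposition}

{\bf Proof.} Let $V'$ be spanned by $V$, the localizers, and the splines of
$y_1$ with knots in $\frac12\Z$. Let $G$ be the largest power of two not
exceeding $\frac14\log_2b$, and let $H=b/(8G)$. Each $k\in[K]^d$ has a unique
representation
$$
 k=\tau+bz+(hG+i,0,\dots,0),
$$
with $\tau\in\{0,\frac b8,\dots,\frac{7b}8\}\times[b]^{d-1}$, $z\in[n]^d$,
$h\in[H]$ and $i\in[G]$. Note that $h$ and $i$ depend on $k_1$ only. As $i$
varies, the values of the indicator function of $S$ form a word
$\omega(\tau,z,h)\in\mathbb F_2^G$.

Choose $r_0,\dots,r_{H-1}\in\mathbb F_2^G$ independently and uniformly, and call
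$\omega(\tau,z,h)+r_h$ the \emph{color} of $(\tau,z,h)$. For fixed $\tau$, $z$
and $\pi\in\mathbb F_2^G$, the number of indices $h$ of color $\pi$ is binomial,
with mean
$$
 H2^{-G}\geq b^{3/4}/(2\log_2b).
$$
By Chernoff's bound, it exceeds twice its mean with probability at most
$\exp(-H2^{-G}/3)$. There are at most $K^d2^G\leq b^{3d+1}$ triples
$(\tau,z,\pi)$. Since $b\geq C_0$, we can fix the $r_h$ so that all these
numbers are at most $2H2^{-G}$. List the indices $h$ of color $\pi$, without
repetition, as $t_{\tau,\pi,j}(z)$ for $1\leq j\leq2H2^{-G}$. Fill the unused
places with $-1$.

Let $P_{\tau,\pi}$ be the set of those $k$ with the given $\tau$ for which the
$i$-th bit of $\pi+r_h$ is $1$. This is a product set. Apply Proposition
\ref{Prop.table} with $B=\tau+[0,b/8]\times[0,1]^{d-1}$, and subtract the result
from a spline of $y_1$. This gives $u_{\tau,\pi,j}\in V'$ with
$$
 u_{\tau,\pi,j}=h-t_{\tau,\pi,j}(z)\quad\mbox{on }A_k,\qquad k\in P_{\tau,\pi}.
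$$
If this integer is zero, then $\omega(\tau,z,h)=\pi+r_h$, and so $k\in S$.
Conversely, each $k\in S$ is obtained from exactly one triple $(\tau,\pi,j)$.
The number of triples is at most
$8b^{d-1}\cdot2H=2b^d/G\leq16b^d/\log_2b$. $\Box$

\medskip
The localizer and the test $u=0$ can be applied in the same layer. Choose
$\Lambda\geq1+\sup|u|$, and put $\tilde u=u+\Lambda\lambda_P$. By
(\ref{localizer}), $\tilde u=0$ on the cores of the cubes selected in
(\ref{test}). On all other cores, and outside the cubes, $|\tilde u|\geq1$. For
$\nu=0$, the indicator function of the union of the selected cubes is therefore
\begin{equation}\label{gate0}
 \sigma_0(\tilde u+1/2)-\sigma_0(\tilde u-1/2).
\end{equation}
For $\nu=1$, suppose that $|p|\leq\Lambda$. The number
$\Delta(p,t)=\sigma_1(t+p)-\sigma_1(t)$ lies between $0$ and $p$. It equals $p$
for $t\geq\Lambda$, and $0$ for $t\leq-\Lambda$. Hence the combination of four
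neurons
$\Gamma(p,t)=\Delta(p,2\Lambda t+\Lambda)-\Delta(p,2\Lambda t-\Lambda)$
satisfies
\begin{equation}\label{gate1}
 \Gamma(p,0)=p,\qquad\Gamma(p,t)=0\ \mbox{ if }|t|\geq1,\qquad
 |\Gamma(p,t)|\leq|p|\ \mbox{ for all }t .
\end{equation}

\subsection{Correction at the faces}

Fix an integer $r\geq\max\{7d+13,\ d+2ds\}$ and a function $\varphi\in C^r(\R^d)$
with compact support in $(0,1/2)^d$. A \emph{bump array} of size $K$ is a
function
\begin{equation}\label{array}
 F(y)=\sum_{k\in[K]^d}c_k\varphi(y-k),\qquad|c_k|\leq1 .
\end{equation}
To approximate $F$ uniformly we must also control the collars, where a ReLU
localizer is neither on nor off. We do this by symmetry. For
$\theta\in\{\pm1\}^d$, write $\theta y=(\theta_iy_i)_{i=1}^d$ and
$\sgn\theta=\prod_i\theta_i$. Put
$$
 \Phi(y)=\sum_{k\in\Z^d}\sum_\theta\sgn\theta\;\varphi(\theta(y-k)).
$$
This function is $\Z^d$-periodic and odd in each variable. We have $F=c_k\Phi$
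on $A_k$, and $F=0$ outside the cubes. We shall approximate $\Phi$ by nets with
the same symmetry. Their neurons cancel in pairs on the faces of the cubes,
whatever the value of the localizer. This leads to the following proposition,
which is proved in Section \ref{Sec.Proofs}.

\begin{proposition}\label{Prop.array}
Let $\nu=1$, let $(n,b)$ be admissible, and let $J\geq2$ and $Q\geq1$. Every bump
array of size $K=nb$ can be approximated uniformly on $[0,K]^d$, by a net with
$N_1\lesssim n^d+KJ$, in each of the following ways:
\begin{enumerate}
\item[(a)] with error $\lesssim J^{-2}$ and $N_2\lesssim b^d\log J/\log b$;
\item[(b)] with error $\lesssim(JQ)^{-2}+J^{-6}$ and $N_2\lesssim b^d(Q+\log J)$.
\end{enumerate}
\end{proposition}

\section{Approximation and Learning Rate Analysis}\label{Sec.Rates}

Write $s=s_0+s_1$, where $s_0$ is an integer and $0<s_1\leq1$. The unit ball of
$C^s(\R^D)$ consists of the functions whose derivatives of order at most $s_0$
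are bounded by $1$, and whose derivatives of order $s_0$ are $s_1$-H\"older with
constant $1$. For $\X\subset\R^D$, let $Lip^s(\X)$ be the set of their
restrictions to $\X$. For a cube this is the usual H\"older ball up to constant
factors, by Whitney's extension theorem. We study
$$
 E_\nu(N,s,\X)=\sup_{f\in Lip^s(\X)}\ \inf_{g\in\mathcal N_\nu(N)}\
 \sup_{x\in\X}|f(x)-g(x)|,\qquad N\geq2 .
$$
Our main result concerns ReLU nets.

\begin{theorem}\label{Thm.relu}
For every $d\geq3$ and $s>0$,
$$
 E_1(N,s,[0,1]^d)\asymp(N^2\log N)^{-s/d}+N^{-4}.
$$
For $d=2$ the same lower bound holds, and
$E_1(N,s,[0,1]^2)\lesssim N^{-s}+N^{-4}$.
\end{theorem}

The lower bound (\ref{benchmark}) is valid at every fixed depth, and shallow nets
have error $\gtrsim(N\log N)^{-s/d}$. So for $d\geq3$ and $s<2d$, the least
number of hidden layers that attains (\ref{benchmark}) is exactly two, and no
fixed number of further layers improves the order. For the Heaviside activation
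the answer is complete in dimension two as well.

\begin{theorem}\label{Thm.heaviside}
For every $d\geq2$ and $s>0$,
$$
 E_0(N,s,[0,1]^d)\asymp(N^2\log N)^{-s/d}+N^{-\min\{s,1\}}.
$$
The same order holds for Heaviside nets of width $N$, without skip connections,
with any fixed number of hidden layers greater than two.
\end{theorem}

We turn to the learning problem of \cite{CLZ}. Let $\{(x_i,y_i)\}_{i=1}^m$,
$m\geq2$, be independent samples from a Borel probability measure $\rho$ on
$\X\times[-M,M]$. Let $f_\rho$ be the regression function, and let
$\|\cdot\|_\rho$ be the $L^2$ norm of the marginal distribution on $\X$. Let
$\mathcal F_N$ consist of the nets in $\mathcal N_1(N)$ with values truncated to
$[-M,M]$. Let $f_m$ be a measurable estimator that minimizes
$\frac1m\sum_i(f(x_i)-y_i)^2$ over $\mathcal F_N$ to within $1/m$.

\begin{theorem}\label{Thm.learning}
Let $d\geq3$ and $0<s<2d$. Let $\X$ be $[0,1]^d$, or a compact $d$-dimensional
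$C^\infty$ submanifold of $\R^D$ without boundary. Then
$$
 E_1(N,s,\X)\asymp(N^2\log N)^{-s/d}.
$$
If $f_\rho\in Lip^s(\X)$ and $N=1+\lceil(m^{d/(2s+d)}/\log m)^{1/2}\rceil$, then
$$
 \mathbf E\left[\|f_m-f_\rho\|_\rho^2\right]\leq Cm^{-\frac{2s}{2s+d}},
$$
where $C$ depends only on $\X$, $s$ and $M$.
\end{theorem}

This is the minimax rate in dimension $d$; see \cite[Chapter 3]{GKKW}. Nothing
is assumed about the marginal distribution, and the estimator uses no
information about the manifold except its dimension.

\section{Related Work and Discussions}\label{Sec.Related}

Localization by two hidden layers is due to Chui, Li and Mhaskar \cite{CLM}, and
a ReLU version appears in \cite{CLZZ}. From \cite{CLZ} we take the pairing of a
localizer with a dimension-reducing shallow net that is valid only locally. We
use it twice, on combs and on the charts of a manifold. The rate
$m^{-2s/(2s+d)}$ was obtained in \cite{CLZ} for $s\leq1$, by a local average
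built from three hidden layers and from charts of the manifold. Optimal
approximation in terms of width is not considered there.

The results closest to Theorem \ref{Thm.relu} are those of
\cite{SYZ19,LSYZ,SYZ22,Nagler}. The last three also treat growing depth, and
\cite{Nagler} obtains bounded weights and a learning rate without logarithmic
factors. Theorem \ref{Thm.relu} brings the depth down to the least possible
value. For $d\geq3$ we know of no earlier result that gives even the exponent
$2s/d$ with two hidden layers. Maiale \cite{Maiale} recently showed that a second
hidden layer improves the approximation of H\"older balls under a constraint on
the norm of the weights, with the width allowed to grow. That is a different
measure of cost.

For Heaviside nets without skip connections, Kong, Chen, Langer and
Schmidt-Hieber \cite{Kong} place the error between $N^{-1}$ and
$N^{-\min\{s,(d+1)/2\}/d}$, and leave open whether large depth helps. Theorem
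\ref{Thm.heaviside} determines the order, and shows that no fixed depth improves
on two hidden layers.

Several of our tools are classical. The planar criterion in Proposition
\ref{Prop.ridge} is due to Katz \cite{Katz}, and its proof by divisibility
follows Hajdu and Tijdeman \cite{HT}. Gaining a logarithm by collecting equal
words goes back to the synthesis of threshold circuits by Nechiporuk and Lupanov.
It was used for VC-dimension bounds by Maass \cite{Maass} and Sakurai
\cite{Sakurai}, and Proposition \ref{Prop.select} is close in spirit to Sakurai's
construction. In those bounds the input dimension grows and the points may be
chosen freely, whereas we must treat whole cubes of a grid in a fixed dimension.
Distributing precision over dyadic levels is standard; see \cite{Siegel} for deep
nets. Our lower bounds use known arguments \cite{Yarotsky,Kong} and are included
for completeness. The new results are the upper bounds.

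Two questions remain. First, for ReLU nets with $d=2$ and $s<4$, our bounds differ
by the factor $(\log N)^{s/2}$. To attain the lower bound one needs a grid with
$N\sqrt{\log N}$ cells per side, which is more than our localizers can resolve
with $N$ neurons. Second, we give no bound on the size of the weights, and we do
not know how small they can be at this depth.

\section{Proofs of the main results}\label{Sec.Proofs}

We need three lemmas. The first approximates $\Phi$. Since $\Phi$ is periodic,
odd and of class $C^r$,
\begin{equation}\label{fourier}
 \Phi(y)=\sum_{v\in\Z^d\setminus\{0\}}\gamma_vu_v(v\cdot y),\qquad
 u_v(t)=\cos(2\pi t+\vartheta_v),\qquad|\gamma_v|\lesssim|v|^{-r},
\end{equation}
where $|v|$ is the maximum norm. Put $w_v=|v|^{d+2}$. For $w_v\leq J$, put
$J_v=3\lceil J/w_v\rceil$. Let $U_J$ be the span of the functions $g(v\cdot y)$,
where $w_v\leq J$ and $g$ is a $1$-periodic spline with knots in $J_v^{-1}\Z$.
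This space consists of $\Z^d$-periodic functions and is invariant under
$y\mapsto\theta y$. On $[0,K]^d$ it lies in a first layer of width
\begin{equation}\label{widthU}
 \lesssim\sum_{v\neq0}K|v|\,J/w_v\lesssim KJ .
\end{equation}

\begin{lemma}\label{Lem.periodic}
Let $\nu=1$, $J\geq2$ and $Q\geq1$. There is $\Phi_J\in U_J$, odd in each
variable, with $\|\Phi-\Phi_J\|_\infty\lesssim J^{-2}$. Moreover, there are
$\mathcal O(Q)$ triples $(\alpha_j,\beta_j,p_j)\in\R\times\R\times U_J$ such that
for all $|c|\leq1$ and $y\in\R^d$,
\begin{equation}\label{second}
 \Big|c\,(\Phi-\Phi_J)(y)-2^{-d}\sum_\theta\sgn\theta\sum_j
 \alpha_j\sigma_1\big(\beta_jc+p_j(\theta y)\big)\Big|\lesssim(JQ)^{-2}+J^{-6}.
\end{equation}
\end{lemma}

{\bf Proof.} Fix $v$ with $w_v\leq J$. Let $\eta=1/J_v\leq w_v/J$, and let
$\bar u_v$ be the piecewise linear interpolant of $u_v$ at the points of
$\eta\Z$. Write $t=\eta(j+\xi)$ with $j\in\Z$ and $0\leq\xi\leq1$. Taylor's
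formula gives
$$
 (u_v-\bar u_v)(t)=\sum_{i=2}^5\frac{\eta^i}{i!}u_v^{(i)}(\eta j)(\xi^i-\xi)
 +\mathcal O(\eta^6)
 =\eta^2\sum_{i=1}^4a_{j,i}\,\xi^i(1-\xi)+\mathcal O(\eta^6),
$$
where $a_{j,i}=\mathcal O(1)$ has period $J_v$ in $j$.

For $e\in\Z/3\Z$, let $T_e$ be the spline that is $1$ at the knots $\eta j$ with
$j\equiv e$, and $0$ at the other knots. On the $j$-th interval,
$T_{e+1}^iT_e$ equals $\xi^i(1-\xi)$ if $j\equiv e$, and vanishes otherwise. Let
$Y_{e,i}$ be the spline that equals $a_{j,i}$ on the $j$-th interval for all
$j\equiv e$, and vanishes at the remaining knots. All these splines are
$1$-periodic, because $3$ divides $J_v$. We obtain
$$
 c\,(u_v-\bar u_v)=\eta^2\sum_e\sum_{i=1}^4c\,Y_{e,i}T_{e+1}^iT_e+\mathcal O(\eta^6).
$$
Each summand is a fixed polynomial in the four bounded quantities
$c,Y_{e,i},T_{e+1},T_e$. By polarization, a polynomial is a finite sum of
univariate polynomials of linear forms. If $Q\geq w_v$, piecewise linear
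interpolation of these polynomials approximates the summand to within
$\mathcal O((w_v/Q)^2)$. It uses $\mathcal O(Q/w_v)$ terms
$\alpha\sigma_1(\beta c+p(y))$ with $p\in U_J$. If $Q<w_v$, the zero function has
this accuracy. The number of terms, summed over $v$, is $\mathcal O(Q)$.

Let $\Psi(y)=\sum_{w_v\leq J}\gamma_v\bar u_v(v\cdot y)$. Each omitted term of
(\ref{fourier}) is at most $|\gamma_v|\leq|\gamma_v|(w_v/J)^6$. Also
$\sum_v|v|^{-r}w_v^6<\infty$, because $r>7d+12$. Hence
$\|\Phi-\Psi\|_\infty\lesssim J^{-2}$, and we have approximated $c(\Phi-\Psi)$ by
a sum $\sum_j\alpha_j\sigma_1(\beta_jc+p_j)$ with error
$$
 \lesssim\sum_v|v|^{-r}\left(w_v^4(JQ)^{-2}+w_v^6J^{-6}\right)\lesssim(JQ)^{-2}+J^{-6}.
$$
Finally, apply the operator $g\mapsto2^{-d}\sum_\theta\sgn\theta\,g(\theta\,\cdot)$
to both approximations. It fixes $\Phi$, preserves $U_J$, and does not increase
the uniform norm. We take $\Phi_J$ to be the image of $\Psi$. $\Box$

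\begin{lemma}\label{Lem.levels}
Every $f$ in the unit ball of $C^s(\R^d)$ can be written on $[0,1]^d$ as
$f=\sum_{\ell\geq0}f_\ell$, where $f_\ell$ is a sum of $\mathcal O(1)$ functions
of the form $C2^{-\ell s}F(y(x))$. Here $C\lesssim1$, $F$ is a bump array of
size $2^{\ell+1}$ with $\varphi$ from a fixed finite family, and $y(x)$ is a
dilation followed by a translation that maps $[0,1]^d$ into $[0,2^{\ell+1}]^d$.
\end{lemma}

{\bf Proof.} Use tensor products of Daubechies wavelets of class $C^r$, with
supports in $[0,q_0]^d$ for some integer $q_0$. Since $r>s$, the function $f$ has
a uniformly convergent expansion in the functions $\psi(2^\ell x-j)$,
$\ell\geq0$, $j\in\Z^d$, with coefficients $\mathcal O(2^{-\ell s})$; see
\cite{Daubechies,Meyer}. Here $\psi$ runs over a finite family, which includes
the scaling function at the first level. Keep only the terms with
$-q_0\leq j_i\leq2^\ell$ for all $i$, since the others vanish on $[0,1]^d$.

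Let $q=2q_0+4$ and ${\bf1}=(1,\dots,1)$. The function
$\varphi(y)=\psi(qy-{\bf1})$ is supported in $(0,1/2)^d$. Write $j=j_0+qk$ with
$j_0\in\{-q,\dots,-1\}^d$. Then $k\in[2^{\ell+1}]^d$, and
$\psi(2^\ell x-j)=\varphi(y-k)$ for $y=(2^\ell x-j_0+{\bf1})/q$. It remains to
group the terms by $\psi$ and $j_0$. $\Box$

\medskip
A bump array can be given any larger size by adding zero coefficients. The third
lemma is a known counting bound; see \cite{BMM} and
\cite[Theorems 6.1 and 8.8]{AB}.

\begin{lemma}\label{Lem.count}
Consider a network architecture with activation $\sigma_0$ or $\sigma_1$, a fixed
number of hidden layers, and $W\geq2$ parameters. Fix $p$ pairs $(x_i,t_i)$. As
the parameters of the network $g$ vary, the vector
$(\sigma_0(g(x_i)-t_i))_{i=1}^p$ takes at most $(pW)^{CW}$ values, where $C$
depends only on the number of layers.
\end{lemma}

{\bf Proof of Proposition \ref{Prop.array}.} We use the first layer $V'+U_J$. By
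Proposition \ref{Prop.select} and (\ref{widthU}), its width is
$\lesssim n^d+KJ$. The parameter $\varepsilon$ will be chosen last. We require
from the start that $\varphi$ be supported in $[\varepsilon,1/2-\varepsilon]^d$,
so that $F=0$ outside the cores.

{\it Step 1: The main term.} Expanding $c_k+1$ in base two gives
\begin{equation}\label{digits}
 c_k=\tilde c_k+\mathcal O(J^{-6}),\qquad\tilde c_k=\sum_i\delta_i\,{\bf1}_{S_i}(k),
\end{equation}
with $\mathcal O(\log J)$ sets $S_i\subseteq[K]^d$ and numbers $|\delta_i|\leq1$.
Split each $S_i$ by Proposition \ref{Prop.select}, and let $\tilde u_{i,j}$ be
the functions $\tilde u$ that belong to its parts. The net
$$
 g=\sum_i\delta_i\sum_j\Gamma(\Phi_J,\tilde u_{i,j})
$$
has $N_2\lesssim b^d\log J/\log b$. By (\ref{gate1}), it equals
$\tilde c_k\Phi_J$ on $A_k^\circ$ and vanishes outside the cubes.

Every point of a collar has a coordinate within $\varepsilon$ of $\frac12\Z$. The
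function $\Phi_J$ is Lipschitz, periodic and odd in each variable, so it vanishes
whenever a coordinate lies in $\frac12\Z$. By the last property in (\ref{gate1}),
$|g|\leq C'\varepsilon$ on the collars. The constant $C'$ may depend on $b$ and
$J$, but not on $\varepsilon$. Taking $\varepsilon$ small proves (a).

{\it Step 2: The correction term.} For $\tau\in[b]^d$, let $P_\tau=\tau+b[n]^d$.
These product sets partition $[K]^d$. By Proposition \ref{Prop.table}, there is
$g_\tau\in V$ that equals $c_k$ on $A_k$ for all $k\in P_\tau$. With the triples
of Lemma \ref{Lem.periodic}, put
\begin{equation}\label{correction}
 Z_\tau(y)=2^{-d}\sum_\theta\sgn\theta\sum_j\alpha_j\,
 \sigma_1\big(\beta_jg_\tau(y)+p_j(\theta y)-\Lambda\lambda_{P_\tau}(y)\big),
\end{equation}
where $\Lambda$ bounds all the functions $|\beta_jg_\tau(y)+p_j(\theta y)|$ on
$[0,K]^d$. Then $Z_\tau$ vanishes outside the cubes of $P_\tau$. On their cores,
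it is the approximation of $c_k(\Phi-\Phi_J)$ given by (\ref{second}).

Let $y$ lie in a collar, say with $y_i$ within $\varepsilon$ of $\frac12\Z$. Then
$-y_i$ is within $2\varepsilon$ of $y_i+\Z$. Pair each $\theta$ with the vector
$\theta'$ obtained by changing its $i$-th sign. By periodicity,
$$
 |p_j(\theta y)-p_j(\theta'y)|\leq2\varepsilon\operatorname{Lip}(p_j).
$$
The two corresponding neurons in (\ref{correction}) have opposite signs, and the
other terms in their arguments agree. Hence $|Z_\tau(y)|\leq C''\varepsilon$,
with $C''$ independent of $\varepsilon$. For small $\varepsilon$, the net
$g+\sum_\tau Z_\tau$ therefore has the error stated in (b). It has
$\mathcal O(b^dQ)$ more neurons in the second layer than $g$. $\Box$

\medskip
The next two proofs share some notation. Fix an integer $L\geq1$. For
$0\leq\ell\leq L$, put
$$
 R=2^{L-\ell},\qquad\mu=1+\min\{\ell,L-\ell\}.
$$
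Then $\sum_\ell\mu^{-2}\lesssim1$. Any fixed power of $\mu$ is bounded by a
constant times any fixed positive power of $R$, and likewise of $2^\ell$. The
levels $\ell>L$ in Lemma \ref{Lem.levels} contribute $\mathcal O(2^{-Ls})$. So we
obtain total error $\mathcal O(2^{-Ls})$ if every bump array of level
$\ell\leq L$ is approximated with error
\begin{equation}\label{tolerance}
 \lesssim R^{-s}\mu^{-2}.
\end{equation}
We use two choices of the pair $(n,b)$ at level $\ell$:
\begin{align}
 n&\asymp2^{\ell/2}\mu^3, & b&\asymp2^{\ell/2}\mu^{-3};\label{pairA}\\
 n&\asymp2^{\ell/2}(\ell+1)^{-1/(2d)}, & b&\asymp2^{\ell/2}(\ell+1)^{1/(2d)}.\label{pairB}
\end{align}
Since $\kappa<1$, a large enough constant factor in $b$ makes either pair
admissible, with $2^{\ell+1}\leq nb\lesssim2^\ell$. For (\ref{pairB}) we have
\begin{equation}\label{balanced}
 n^d\asymp b^d/\log b\asymp2^{\ell d/2}(\ell+1)^{-1/2}.
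\end{equation}
In the upper bounds we may assume that $N$ is large.

\medskip
{\bf Proof of Theorem \ref{Thm.relu}.} There are three steps. In the first two we
may assume $s\leq2d$, since for $s>2d$ the class $Lip^s$ lies in a constant
multiple of $Lip^{2d}$.

{\it Step 1: The power of $N$.} At level $\ell$, apply Proposition
\ref{Prop.array}(b) with the pair (\ref{pairA}) and
$$
 J=2+R^{s/4}\mu^{-2}\asymp R^{s/4}\mu^{-2},\qquad Q=R^{s/4}\mu^3 .
$$
The error is $\lesssim R^{-s}\mu^{-2}+R^{-3s/2}\mu^{12}$, which gives
(\ref{tolerance}). The widths satisfy
$$
 N_1\lesssim2^{\ell d/2}\mu^{3d}+2^\ell R^{s/4}\mu^{-2},\qquad
 N_2\lesssim2^{\ell d/2}R^{s/4}\mu^{3-3d}.
$$
As $d\geq2$, both are
\begin{equation}\label{levelcost}
 \lesssim2^{\ell d/2}R^{s/4}\mu^{-2}=2^{Ld/2}R^{-(2d-s)/4}\mu^{-2}.
\end{equation}
Summing over $\ell$, we get error $\mathcal O(2^{-Ls})$ with width
$\mathcal O(2^{Ld/2})$. Hence $E_1\lesssim N^{-2s/d}$ for all $d\geq2$ and
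$s\leq2d$. This proves the upper bounds for $d=2$ and for $s\geq2d$.

{\it Step 2: The logarithm.} Let $d\geq3$ and $s<2d$. For the levels with
$L-\ell>L/(4d)$, keep the nets of Step 1. By (\ref{levelcost}), their total width
is
$$
 \lesssim2^{Ld/2}\,2^{-(2d-s)L/(16d)}\lesssim2^{Ld/2}L^{-1/2}.
$$
For the other levels, apply Proposition \ref{Prop.array}(a) with the pair
(\ref{pairB}) and $J=2R^{s/2}\mu$. Then (\ref{tolerance}) holds. Also
$\log J\lesssim1+L-\ell$, and $J\lesssim L2^{L/4}$ because
$R^{s/2}\leq R^d\leq2^{L/4}$. By (\ref{balanced}), the total width for these
levels is
$$
 \lesssim\sum_{\ell\leq L}(1+L-\ell)\,2^{\ell d/2}(\ell+1)^{-1/2}+L^22^{5L/4}
 \lesssim2^{Ld/2}L^{-1/2}.
$$
The last inequality is where $d\geq3$ is used. Take $L$ as large as possible
subject to $C2^{Ld/2}L^{-1/2}\leq N$, where $C$ is the resulting constant. Then
$2^{Ld}\asymp N^2\log N$, and the error is $\mathcal O((N^2\log N)^{-s/d})$.

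{\it Step 3: Lower bounds.} For each $p$, the domain contains $p$ points with
mutual distances $\gtrsim p^{-1/d}$. By adding bumps with disjoint supports, we
find functions in $Lip^s$ that take the values $\pm cp^{-s/d}$ at these points,
with any prescribed signs. Here $c>0$ is a constant. If an architecture with $W$
parameters has worst-case error less than $cp^{-s/d}$, then Lemma \ref{Lem.count}
gives $2^p\leq(pW)^{CW}$. This fails when $p$ is a large multiple of $W\log W$.
So the error is $\gtrsim(W\log W)^{-s/d}$. We have $W\lesssim N^2$ at any fixed
depth, and $W\lesssim N$ for shallow nets.

Next, restrict a net in $\mathcal N_1(N)$ to an edge of the cube parallel to the
first axis. The first layer divides the edge into at most $N+1$ intervals. On
each of them, every neuron of the second layer adds at most one knot. So the net
is affine on an interval of length $h\geq(N+1)^{-2}$. On this interval its
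distance from $cx_1^2$ is at least $ch^2/8$. Hence $E_1\gtrsim N^{-4}$. $\Box$

\medskip
{\bf Proof of Theorem \ref{Thm.heaviside}.} Further layers can pass on binary
values through $t\mapsto\sigma_0(t-1/2)$. It therefore suffices to prove the upper
bound for two hidden layers. We obtain error $\mathcal O(2^{-Ls})$ with width
\begin{equation}\label{widthH}
 \lesssim2^{Ld/2}L^{-1/2}+2^{L\max\{s,1\}}.
\end{equation}
The upper bound then follows by taking $L$ as large as the width $N$ allows.

{\it Step 1: The case $s\leq1$.} On each half-open dyadic cube of side
$2^{-\ell}$, let $h_\ell$ be the value of $f$ at the lower corner, rounded to a
multiple of $2^{-\lceil\ell s\rceil}$. Put $h_{-1}=0$. Then
$|f-h_\ell|\lesssim2^{-\ell s}$, and
$2^{\lceil\ell s\rceil}(h_\ell-h_{\ell-1})$ takes integer values of size
$\mathcal O(1)$. Sort the cubes by this value and by the parities of their
indices. This writes $h_\ell-h_{\ell-1}$ on $[0,1]^d$ as a linear combination of
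$\mathcal O(1)$ indicator functions. After an affine change of variables, each
is the indicator function of a set $\bigcup_{k\in S}A_k$ with
$S\subseteq[2^{\ell+1}]^d$.

By Proposition \ref{Prop.select}, (\ref{gate0}) and (\ref{balanced}), each of them
is a net of width $\lesssim2^{\ell d/2}(\ell+1)^{-1/2}+2^\ell$. Summing over
$\ell\leq L$ gives (\ref{widthH}).

{\it Step 2: The case $s>1$.} Consider a bump array of level $\ell$. Use the pair
(\ref{pairB}) and $J=2R^s\mu^2$. In (\ref{fourier}), keep only the terms with
$|v|\leq J^{1/(2ds)}$. Since $r\geq d+2ds$, the other terms sum to
$\mathcal O(1/J)$. There are $\mathcal O(J^{1/(2s)})$ terms left, and they satisfy
$w_v\leq J$.

Replace each $u_v$ by a periodic step function with $J_v$ equal steps per period.
The total error is $\lesssim\sum_v|v|^{-r}w_v/J\lesssim1/J$. Expanding the values
of these step functions in base two gives
$$
 \Phi=\sum_j\alpha_j\chi_j+\mathcal O(1/J),
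$$
with $\mathcal O(J^{1/(2s)}\log J)$ functions $\chi_j\in U_J$ that take only the
values $0$ and $1$.

Expand $c_k$ as in (\ref{digits}), and split the sets $S_i$ by Proposition
\ref{Prop.select}. The product of $\chi_j$ with the indicator function
(\ref{gate0}) is obtained by replacing $\lambda_P$ with $\lambda_P+1-\chi_j$. So
we approximate the bump array with error $\mathcal O(1/J)$, which is
(\ref{tolerance}). The widths satisfy
$$
 N_1\lesssim n^d+2^\ell J,\qquad
 N_2\lesssim J^{1/(2s)}(\log J)^2\,\frac{b^d}{\log b}
 \lesssim R^{3/4}\,2^{\ell d/2}(\ell+1)^{-1/2}.
$$
We have $d/2>3/4$ and
$\sum_\ell2^\ell J\lesssim2^{Ls}\sum_\ell2^{-\ell(s-1)}(\ell+1)^2\lesssim2^{Ls}$.
Summing over $\ell\leq L$ again gives (\ref{widthH}).

{\it Step 3: Lower bounds.} The bound $(N^2\log N)^{-s/d}$ was proved in Step 3
above, for both activations and every fixed depth. On an edge parallel to the
first axis, the output of the first layer is constant on some open interval of
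length at least $1/(N+1)$. The whole net is constant there too. The function
$cx_1$ now gives the lower bound $N^{-1}$. For $s<1$, the function
$cN^{-s}\sin(2\pi(N+1)x_1)$ gives the lower bound $N^{-s}$. $\Box$

\medskip
{\bf Proof of Theorem \ref{Thm.learning}.} The packing argument in Step 3 of the
proof of Theorem \ref{Thm.relu} applies unchanged to $\X$, and gives the lower
bound. Two steps remain.

{\it Step 1: Approximation on a manifold.} Near any point of $\X$, choose
orthogonal coordinates $x=(x',x'')\in\R^d\times\R^{D-d}$ and open cubes $U,U'$
centered at the origin, such that $\X\cap(U\times2U')$ is the graph of a smooth
map from $U$ into $U'$. Finitely many such graphs cover $\X$. By a smooth
partition of unity, it suffices to approximate a function that equals
$f^*(x')$ on one graph and vanishes on the rest of $\X$. Here $f^*$ has
$C^s(\R^d)$ norm $\mathcal O(1)$ and is supported in a fixed compact subset of
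$U$. After a change of scale and origin, $U=(0,1)^d$.

Start the wavelet expansion of $f^*$ in Lemma \ref{Lem.levels} at a fixed level
$\ell_0$. This affects only the constants. If $\ell_0$ is large, then in every
bump array the non-zero coefficients have indices in the product set
$P^0=\{k:A_k\subseteq y(U)\}$. Let $\lambda^*(x'')$ be a sum of non-negative
univariate splines that vanishes on $U'$ and is at least $1$ outside $2U'$. It
needs $\mathcal O(1)$ neurons in the first layer.

Build the net of Theorem \ref{Thm.relu} for $f^*$, but replace every localizer
$\lambda_P$ by
$$
 \lambda_{P\cap P^0}(y(x'))+\lambda^*(x'').
$$
Enlarge the constants $\Lambda$ so that the bounds which define them hold on all
of $\X$. On the graph we have $\lambda^*=0$. There the nets of Proposition
\ref{Prop.array} obey the same estimates as before on the cubes of $P^0$.
Outside these cubes they vanish, as do the bump arrays. At any other point of
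$\X$, either $x'\notin U$ or $x''\notin2U'$. Every modified localizer is then at
least $1$, so the net vanishes by (\ref{gate1}) and (\ref{correction}). This
proves the upper bound for $E_1(N,s,\X)$.

{\it Step 2: The learning rate.} We use a standard oracle inequality. It follows
by integrating the tail bound of \cite[Theorem 11.4]{GKKW}, as in the proof of
Theorem 11.5 there. There are $c_M,C_M>0$ with the following property. Suppose
that, on any $m$ points, $\mathcal F_N$ can be covered by $\mathcal C$ balls of
radius $c_M/m$ in the maximum norm. Then
$$
 \mathbf E\left[\|f_m-f_\rho\|_\rho^2\right]\leq
 2\inf_{f\in\mathcal F_N}\|f-f_\rho\|_\rho^2+C_M\frac{1+\log\mathcal C}{m}.
$$
The truncated values of a net $g$ at $m$ points are determined, to within
$c_M/m$, by comparing each $g(x_i)$ with $\mathcal O(m)$ equally spaced
thresholds. By Lemma \ref{Lem.count}, we may take
$\log\mathcal C\lesssim N^2\log m$. Here the constants also depend on $M$.
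Truncation does not increase the distance to $f_\rho$, so
$$
 \mathbf E\left[\|f_m-f_\rho\|_\rho^2\right]\lesssim
 (N^2\log N)^{-2s/d}+\frac{N^2\log m}{m}.
$$
For the stated $N$ we have $N^2\log N\asymp N^2\log m\asymp m^{d/(2s+d)}$. Both
terms are therefore $\mathcal O(m^{-2s/(2s+d)})$. $\Box$

\begin{thebibliography}{99}

\bibitem{AB} M. Anthony and P. L. Bartlett, \emph{Neural Network Learning:
Theoretical Foundations}, Cambridge University Press, 1999.

\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir, Almost linear VC-dimension
bounds for piecewise polynomial networks, \emph{Neural Comput.} 10 (1998),
2159--2173.

\bibitem{CLM} C. K. Chui, X. Li and H. N. Mhaskar, Neural networks for localized
approximation, \emph{Math. Comp.} 63 (1994), 607--623.

\bibitem{CLZZ} C. K. Chui, S.-B. Lin, B. Zhang and D.-X. Zhou, Realization of
spatial sparseness by deep ReLU nets with massive data, \emph{IEEE Trans. Neural
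Netw. Learn. Syst.} 33 (2022), 229--243.

\bibitem{CLZ} C. K. Chui, S.-B. Lin and D.-X. Zhou, Construction of neural
networks for realization of localized deep learning, \emph{Front. Appl. Math.
Stat.} 4 (2018), article 14.

\bibitem{Daubechies} I. Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk, \emph{A
Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.

\bibitem{HT} L. Hajdu and R. Tijdeman, Algebraic aspects of discrete tomography,
\emph{J. Reine Angew. Math.} 534 (2001), 119--128.

\bibitem{Katz} M. B. Katz, \emph{Questions of Uniqueness and Resolution in
Reconstruction from Projections}, Lecture Notes in Biomathematics 26, Springer,
1978.

\bibitem{Kong} I. Kong, J. Chen, S. Langer and J. Schmidt-Hieber, On the
expressivity of deep Heaviside networks, arXiv:2505.00110, 2025.

\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation
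for smooth functions, \emph{SIAM J. Math. Anal.} 53 (2021), 5465--5506.

\bibitem{Maass} W. Maass, Neural nets with superlinear VC-dimension,
\emph{Neural Comput.} 6 (1994), 877--884.

\bibitem{Maiale} F. P. Maiale, Depth separation for norm-constrained ReLU
networks and a conjecture of Yang and Zhou, arXiv:2612.20642, 2026.

\bibitem{Meyer} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University
Press, 1992.

\bibitem{Nagler} T. Nagler, Optimal approximation of smooth functions by ReLU
neural networks, arXiv:2610.22693, 2026.

\bibitem{Sakurai} A. Sakurai, Tighter bounds of the VC-dimension of three-layer
networks, in \emph{Proc. World Congress on Neural Networks}, vol. 3, 1993,
540--543.

\bibitem{SYZ19} Z. Shen, H. Yang and S. Zhang, Nonlinear approximation via
compositions, \emph{Neural Networks} 119 (2019), 74--84.

\bibitem{SYZ22} Z. Shen, H. Yang and S. Zhang, Optimal approximation rate of ReLU
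networks in terms of width and depth, \emph{J. Math. Pures Appl.} 157 (2022),
101--135.

\bibitem{Siegel} J. W. Siegel, Optimal approximation rates for deep ReLU neural
networks on Sobolev and Besov spaces, \emph{J. Mach. Learn. Res.} 24 (2023),
paper 357.

\bibitem{Yarotsky} D. Yarotsky, Error bounds for approximations with deep ReLU
networks, \emph{Neural Networks} 94 (2017), 103--114.

\end{thebibliography}
\end{document}
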